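\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Qa}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MU}{\textit{Max-Util}}

\title{The Price of Preventing Manipulation of $k$-Coalitional Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer divides $n$ agents into a fixed number $k$ of non-empty coalitions, and wishes to break as few of their directed, possibly weighted, friendships as possible. If he optimizes exactly, an agent can gain by hiding friends or by inventing them. We ask how much the organizer must lose in order to remove these incentives, without using money. Our main result is a randomized mechanism under which hiding or understating friendships never increases an agent's expected utility, and whose expected loss is within a factor $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$ of the minimum $k$-cut. The mechanism takes exponential time. We then show that no subpolynomial factor is possible without randomization, or against agents who invent friends. The best factor of a deterministic mechanism that prevents hiding is $\Theta(n)$ on weighted graphs, and it is $\Omega(\sqrt{n/\log n})$ on unweighted graphs. Preventing the addition of edges costs a factor $\Omega(n)$ on unweighted graphs and an unbounded factor on weighted graphs, even with randomization.
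\end{abstract}

\section{Introduction}
Consider a school that forms $k$ classes, or a firm that forms $k$ teams, on the basis of lists of friends supplied by its members. The utilitarian objective, \MU, asks for a partition that separates as few listed friends as possible, that is, for a minimum $k$-cut. Waxman et al.~\cite{waxman} showed that this objective can be manipulated, both by an agent who omits real friends and by an agent who lists fake ones. Barr et al.~\cite{barr} asked whether computational complexity protects the organizer. They gave algorithms that find manipulations, and in their simulations manipulation by adding edges was often possible.

In this paper, we study the other way to protect the organizer, which is to change the rule so that manipulation is useless. We measure the price of this protection by the ratio between the number of friendships that the rule breaks and the minimum $k$-cut. The ratio between the numbers of friendships that are \emph{kept} would tell us little. Isolating $k-1$ random agents keeps a $1-O(k/n)$ fraction of the friendships in expectation, although this rule ignores the reports and tears agents from their friends even when the network consists of $k$ separate communities.

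Following \cite{barr}, we treat the two types of manipulators separately. The first type can only remove edges. This is the relevant type when the organizer can check a claimed connection, for example against a record of joint work, but cannot discover an unclaimed one. The second type can only add edges.

Our main result is that, for fixed $k$, a randomized mechanism prevents all manipulation by removing edges at a subpolynomial price, $2^{O(\sqrt{\log n\log\log n})}$ (Theorem~\ref{thm:main}). The incentive guarantee is exact, it holds in expectation over the organizer's coins, and it allows arbitrary non-negative weights. The mechanism minimizes a randomly weighted \emph{maximum} of the agents' losses over a carefully chosen set of lotteries. It does not run in polynomial time, so the result concerns what incentives permit.

We complement it with two lower bounds for fixed $k$. Deterministic mechanisms that prevent removals pay a polynomial price, which is exactly of order $n$ on weighted graphs (Theorem~\ref{thm:det}). Preventing additions has at least a linear price, with or without randomization (Theorem~\ref{thm:add}). Thus, of the four combinations of mechanism type and manipulator type, exactly one has a subpolynomial price.

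\section{Preliminaries}
Let $A$ be a set of $n$ agents, and let $2\le k\le n$. A social network is a directed graph $G=(A,w)$, where $w(a,b)\ge0$ is the value that $a$ assigns to being with $b\ne a$. The graph is \emph{unweighted} if all the values are in $\{0,1\}$, which is the model of \cite{barr}. Let $\Pi_k$ be the set of partitions of $A$ into exactly $k$ non-empty coalitions.

For a partition $\Pa$ with any number of parts, the \emph{loss} $c_a(\Pa)$ of agent $a$ is the sum of $w(a,b)$ over the agents $b$ outside his part. His utility is $u(a,\Pa)=\sum_b w(a,b)-c_a(\Pa)$, so maximizing utility is the same as minimizing loss. Let
\[
c(\Pa)=\sum_{a\in A}c_a(\Pa),\qquad \lambda(G)=\min_{\Pa\in\Pi_k}c(\Pa).
\]
The partitions that attain $\lambda(G)$ are the \MU\ partitions. A \emph{lottery} $x$ is a probability distribution on $\Pi_k$, and $c_a(x)$ and $c(x)$ denote expected losses. We identify a partition with the lottery that always selects it.

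\begin{definition}[Mechanism]
A mechanism $\mathcal M$ maps each reported graph on $A$ to a lottery. It is \emph{deterministic} if the lottery is always a single partition. It is \emph{$\alpha$-approximate} if $c(\mathcal M(G))\le\alpha\lambda(G)$ for every $G$.
\end{definition}

A manipulator $m$ controls his outgoing edges, and $G(m)$ denotes the graph after his manipulation. A manipulator $m^-$ may lower any of the values $w(m,\cdot)$, and a manipulator $m^+$ may raise any of them. When we consider unweighted graphs, both $G$ and $G(m)$ are unweighted.

\begin{definition}[Removal-proof, addition-proof]
A mechanism $\mathcal M$ is \emph{removal-proof} if
\[
c_m(\mathcal M(G))\le c_m(\mathcal M(G(m)))
\]
for every $G$, every agent $m$, and every $G(m)$ that he can produce as $m^-$. Both losses are computed in $G$. It is \emph{addition-proof} if the same holds for $m^+$.
\end{definition}

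Since the reports of the other agents are arbitrary, truthfulness is then a dominant strategy among the permitted reports. A mechanism also fixes how ties are broken. The lower-bound, upper-bound, weak-improvement and strict-improvement manipulations of \cite{waxman,barr} therefore coincide, and the definition excludes all of them, measured by expected utility.

We use one external result. A family $\Fa$ of subsets of $A$ \emph{shatters} $T\subseteq A$ if every subset of $T$ equals $S\cap T$ for some $S\in\Fa$.

\begin{lemma}[Sauer \cite{sauer}, Shelah \cite{shelah}]\label{lem:sauer}
If $\Fa$ shatters no set of size $d$, then $|\Fa|\le\sum_{i<d}\binom ni\le n^d$.
\end{lemma}

\section{Background}
The closest works are \cite{waxman,barr}, which study manipulation of an organizer who optimizes exactly. Their model is a special case of additively separable hedonic games with a prescribed number of coalitions. For hedonic games without this constraint, Flammini et al.~\cite{flammini} gave bounds on the welfare of strategyproof mechanisms, and Ferraioli et al.~\cite{nom} studied the weaker requirement of non-obvious manipulability. Wright and Vorobeychik~\cite{wright} designed mechanisms for teams of restricted size. We know of no earlier bounds on how well a strategyproof mechanism can approximate the minimum $k$-cut in this model.

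Our question belongs to approximate mechanism design without money \cite{pt}. Allowing only removals is a form of partial verification \cite{gl}, and agents who hide edges have been studied in assignment and kidney exchange \cite{dg,afkp}. Fotakis et al.~\cite{ftz} obtained truthful mechanisms for general domains by verifying the reports of a few agents. That gives the organizer a different power, since ours never learns that an edge was hidden. Caragiannis et al.~\cite{cesy} showed that the Gibbard--Satterthwaite theorem \cite{gib,sat} survives when voters can only swap adjacent alternatives. Our deterministic lower bound needs a quantitative version in which voters can only lower their costs.

Several ideas in our proofs come from elsewhere. Optimizing over a set of lotteries that is fixed in advance is standard in mechanism design with payments \cite{dd}. The incentive property of min-max rules (Lemma~\ref{lem:minmax}) is elementary and may be folklore. Dividing by exponential random variables, so that a maximum estimates a sum, is the max-stability technique \cite{andoni}. Gupta et al.~\cite{gll,ghll} bounded the number of cuts of small total weight by extracting a cheap partition from their Venn diagram. We apply this idea to all the agents' losses simultaneously. The proof of Theorem~\ref{thm:det} follows the pattern of the decisive-group proof of Arrow's theorem \cite{sen}.

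Table~\ref{tab} summarizes our results.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Manipulation & Graph & Deterministic & Randomized\\
\midrule
Remove & weighted & $\Theta(n)$ (T\ref{thm:det}) & $\le n^{o(1)}$ (T\ref{thm:main})\\
Remove & unweighted & $\Omega(\sqrt{n/\log n})$, $\le n$ (T\ref{thm:det}) & $\le n^{o(1)}$ (T\ref{thm:main})\\
Add & weighted & unbounded (T\ref{thm:add}) & unbounded (T\ref{thm:add})\\
Add & unweighted & $\Omega(n)$ (T\ref{thm:add}) & $\Omega(n)$ (T\ref{thm:add})\\
\bottomrule
\end{tabular}
\caption{The best approximation factor for fixed $k$, with no restriction on running time. The last row is tight for $k=2$.}
\label{tab}
\end{table}

\section{Preventing Manipulation by Removing Edges}
We proceed in three steps. We first show that every weighted min-max rule is removal-proof. We then show that, with random weights, such a rule has a small \emph{total} loss whenever it has few near-optimal choices. Finally, we construct a set of lotteries for which there are few near-optimal choices in every graph.

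\subsection{Min-Max Rules}
A \emph{range} $\Ra$ is a finite ordered list of lotteries that does not depend on the reports. Given a vector $\xi=(\xi_a)_{a\in A}$ of positive numbers, define the \emph{score} of $x\in\Ra$ and the optimal score by
\[
s_\xi(x)=\max_{a\in A}\frac{c_a(x)}{\xi_a},\qquad
\rho(\xi)=\min_{x\in\Ra}s_\xi(x).
\]
The \emph{min-max rule} selects $x_\xi$, the first member of $\Ra$ whose score is $\rho(\xi)$. We say that $x$ is \emph{near-optimal at $\xi$} if $s_\xi(x)\le2\rho(\xi)$.

\begin{lemma}\label{lem:minmax}
Fix $\Ra$ and $\xi$. Under the min-max rule, no non-empty group of agents can lower the weights of their outgoing edges so that each of them has a strictly smaller true loss. In particular, the rule is removal-proof.
\end{lemma}
\begin{proof}
Let $s$ and $s'$ be the scores before and after a manipulation by a group $D$, and let $x$ and $y$ be the corresponding choices. Suppose that $c_a(y)<c_a(x)$ for every $a\in D$. For these agents,
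\[
c_a(y)/\xi_a<c_a(x)/\xi_a\le s(x)\le s(y).
\]
Hence the maximum that defines $s(y)$ is attained by an agent outside $D$, whose report did not change. Lowering weights cannot increase a score, so $s'(y)=s(y)$ and
\[
s'(x)\le s(x)\le s(y)=s'(y)\le s'(x).
\]
Thus both $x$ and $y$ minimize both scores. The rule takes the first minimizer, so $x=y$, a contradiction.
\end{proof}

\subsection{From the Maximum Loss to the Total Loss}
We now choose $\xi$ at random. Let $\xi_a=1/n+Z_a$, where the $Z_a$ are independent exponential variables with mean $1$.

\begin{lemma}\label{lem:shift}
Let $\Ra$ contain $\Pi_k$, and let $\lambda=\lambda(G)>0$. Suppose that for every positive vector $\xi$, at most $M$ members of $\Ra$ are near-optimal at $\xi$. Then
\[
\Ex[c(x_\xi)]\le\bigl(4(1+\ln n)\ln(2eMn)+4\bigr)\lambda .
\]
\end{lemma}
\begin{proof}
Every lottery has loss at least $\lambda$, so $\rho(\xi)>0$. Let $Y=c(x_\xi)/\rho(\xi)$. The main step is the following claim.

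\begin{claim}\label{cl:mgf}
$\Ex[e^{Y/4}]\le2eM$.
\end{claim}
\begin{proof}
The vector $\xi$ has density $\varphi(\xi)=\exp(1-\sum_a\xi_a)$ on $\Omega=[1/n,\infty)^A$. Partition $\Omega$ into the sets
\[
\Omega_{x,i}=\{\xi\in\Omega: x_\xi=x,\ 2^{i-1}<\rho(\xi)\le2^i\},\qquad x\in\Ra,\ i\in\mathbb Z.
\]
We translate $\Omega_{x,i}$ by $-\delta^{x,i}$, where
\[
\delta^{x,i}_a=\max\{0,\ c_a(x)/2^{i+1}-1/n\}.
\]
Take $\xi\in\Omega_{x,i}$, and let $\eta=\xi-\delta^{x,i}$. Since $c_a(x)\le2^i\xi_a$, each coordinate satisfies either $\eta_a=\xi_a$ or $\eta_a\ge\xi_a/2+1/n$. Thus $\eta\in\Omega$ and $\xi/2\le\eta\le\xi$. It follows that
\[
\rho(\xi)\le\rho(\eta)\le s_\eta(x)\le2\rho(\xi).
\]
Consequently, $x$ is near-optimal at $\eta$, and $2^{i-1}<\rho(\eta)\le2^{i+1}$. For a given $\eta$, this leaves at most $M$ choices of $x$ and two choices of $i$. That is, the translated sets cover each point of $\Omega$ at most $2M$ times.

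On the other hand, $\sum_a\delta^{x,i}_a\ge c(x)/2^{i+1}-1\ge Y/4-1$, so $e^{Y/4}\varphi(\xi)\le e\,\varphi(\eta)$. Translations preserve Lebesgue measure, and therefore
\[
\Ex[e^{Y/4}]\le e\sum_{x,i}\int_{\Omega_{x,i}-\delta^{x,i}}\varphi(\eta)\,d\eta\le2eM.\qedhere
\]
\end{proof}

Let $y_0=4\ln(2eMn)$. By Claim~\ref{cl:mgf} and Markov's inequality, $\Pr[Y>y_0+z]\le e^{-z/4}/n$ for $z\ge0$. Hence $\Ex[\max\{0,Y-y_0\}]\le4/n$.

Let $\Pa^*$ be a \MU\ partition. Since $\xi_a\ge1/n$, we always have $\rho(\xi)\le s_\xi(\Pa^*)\le n\lambda$. In addition, for $z>0$,
\[
\Pr[\rho(\xi)>z]\le\sum_a\Pr[Z_a<c_a(\Pa^*)/z]\le\lambda/z.
\]
Integrating gives $\Ex[\rho(\xi)]\le(1+\ln n)\lambda$. Overall,
\[
\Ex[c(x_\xi)]=\Ex[\rho(\xi)Y]\le y_0(1+\ln n)\lambda+n\lambda\cdot\frac4n.\qedhere
\]
\end{proof}

\subsection{The Range}
The obvious range, $\Ra=\Pi_k$, does not give a useful $M$. For fixed $k$, a connected graph has polynomially many partitions of nearly minimum total loss \cite{ks}, but there is no such bound for the maximum loss. For example, take $k=2$, $\xi\equiv1$, two large cliques, and $r$ further agents who each have one friend in each clique. All the $2^r$ ways to distribute these agents between the cliques have the optimal score, $1$.

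In this example, isolating one of the $r$ agents at random has score only $2/r$. We will show that this is typical: a large family of near-optimal partitions always yields a lottery with a better score. We cannot admit all lotteries, since spreading the probability over many bad partitions makes every individual loss small while the total loss stays large. We therefore allow a lottery to use more partitions only if they cut off fewer agents.

Let $\ell=\lceil\log_2n\rceil$ and $\beta=4\ell+5$. Let $J$ be the least positive integer with $\beta^{J^2}\ge n$, and put $\Lambda=\beta^J$. Then $\Lambda^J\ge n$ and
\begin{equation}\label{eq:Lambda}
\log_2\Lambda\le\log_2\beta+\sqrt{\log_2n\cdot\log_2\beta}=O\bigl(\sqrt{\log n\log\log n}\bigr).
\end{equation}
For $\Pa\in\Pi_k$, let $\sigma(\Pa)=n-\max_{C\in\Pa}|C|$ be the number of agents outside a largest coalition.

\begin{definition}[Levels]
For $j\ge0$, the level $\Ra_j$ consists of all sequences of $\beta^j$ partitions from $\Pi_k$, repetitions allowed, in which every entry $\Pa$ satisfies $\sigma(\Pa)<n/\Lambda^j$. A sequence represents the lottery that selects one of its entries uniformly at random.
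\end{definition}

Since $1\le\sigma(\Pa)<n$, we have $\Ra_0=\Pi_k$ and $\Ra_J=\emptyset$. Our range is $\Ra^*=\Ra_0\cup\dots\cup\Ra_{J-1}$, in any fixed order, and our mechanism is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{A removal-proof mechanism}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The reported graph $G=(A,w)$, and $k$
\ENSURE A partition in $\Pi_k$
\STATE Draw $\xi_a=1/n+Z_a$ for all $a\in A$, with independent $Z_a\sim\mathrm{Exp}(1)$
\STATE $x\gets$ the first sequence in $\Ra^*$ that minimizes $\max_a c_a(x)/\xi_a$
\RETURN a uniformly random entry of $x$
\end{algorithmic}
\end{algorithm}

The next lemma turns a rich family of cuts into a lottery over much smaller coalitions.

\begin{lemma}\label{lem:venn}
Let $\Fa$ be a family of non-empty proper subsets of $A$, each of size less than $g$. Suppose that $c_a(\{S,A\setminus S\})\le\theta_a$ for all $S\in\Fa$ and $a\in A$, and that $\Fa$ shatters a set of size $2k\Lambda$. Then for every positive integer $r\le\Lambda$ there are $\Pa_1,\dots,\Pa_r\in\Pi_k$ such that $\sigma(\Pa_i)<g/\Lambda$ for all $i$, and
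\[
\frac1r\sum_{i=1}^rc_a(\Pa_i)\le\frac{2(\ell+1)}{r}\,\theta_a\qquad\text{for all }a\in A.
\]
\end{lemma}
\begin{proof}
Let $T$ be the shattered set. Since $|T|\le n\le2^\ell$, we can label its elements by distinct strings of $\ell$ bits. For $1\le i\le\ell$, choose $S_i\in\Fa$ whose intersection with $T$ consists of the elements whose $i$th bit is $1$. Choose also $S_0\in\Fa$ that contains $T$.

Let $\Qa$ be the partition of $A$ into \emph{cells} according to membership in $S_0,\dots,S_\ell$. Any pair that $\Qa$ separates is separated by one of these sets. Hence $c_a(\Qa)\le(\ell+1)\theta_a$ for every $a$.

The elements of $T$ lie in $2k\Lambda$ distinct cells, all contained in $S_0$. Since $|S_0|<g$, at least $k\Lambda$ of these cells have size less than $g/(k\Lambda)$. From these small cells, form $r$ disjoint groups of $k-1$ cells each. Let $\Pa_i$ consist of the cells of the $i$th group and one more coalition that contains all the other agents. The last coalition is non-empty, since it contains elements of $T$. Thus $\Pa_i\in\Pi_k$ and $\sigma(\Pa_i)<(k-1)g/(k\Lambda)<g/\Lambda$.

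If $\Pa_i$ separates two agents, then they lie in different cells, and at least one of these cells belongs to the $i$th group. The groups are disjoint, so this happens for at most two values of $i$. Therefore $\sum_ic_a(\Pa_i)\le2c_a(\Qa)\le2(\ell+1)\theta_a$.
\end{proof}

\begin{lemma}\label{lem:count}
If $\lambda(G)>0$, then for every positive vector $\xi$ at most $J\,n^{2k^2\Lambda^2}$ members of $\Ra^*$ are near-optimal at $\xi$.
\end{lemma}
\begin{proof}
Write $\rho=\rho(\xi)>0$, and fix a level $j<J$. In each partition, designate one largest coalition and call the other $k-1$ coalitions \emph{minor}. Let $\Fa$ be the family of all minor coalitions of all entries of the near-optimal sequences in $\Ra_j$.

Let $S$ be a minor coalition of an entry $\Pa$ of such a sequence $x$. Then $|S|\le\sigma(\Pa)<n/\Lambda^j$. Moreover, $x$ selects $\Pa$ with probability at least $\beta^{-j}$, so for every $a$,
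\[
c_a(\{S,A\setminus S\})\le c_a(\Pa)\le\beta^jc_a(x)\le2\beta^j\rho\,\xi_a .
\]
Suppose that $\Fa$ shatters a set of size $2k\Lambda$. Apply Lemma~\ref{lem:venn} with $g=n/\Lambda^j$, $\theta_a=2\beta^j\rho\,\xi_a$ and $r=\beta^{j+1}\le\Lambda$. We obtain a sequence $y\in\Ra_{j+1}$ with
\[
s_\xi(y)\le\frac{4(\ell+1)}{\beta}\,\rho<\rho .
\]
If $j+1=J$, this contradicts $\Ra_J=\emptyset$. Otherwise $y\in\Ra^*$, which contradicts the minimality of $\rho$.

By Lemma~\ref{lem:sauer}, $|\Fa|\le n^{2k\Lambda}$. A sequence in $\Ra_j$ is determined by the list of its $(k-1)\beta^j\le k\Lambda$ minor coalitions. Hence $\Ra_j$ has at most $n^{2k^2\Lambda^2}$ near-optimal members. Summing over the $J$ levels completes the proof.
\end{proof}

We can now combine the three steps.

\begin{theorem}\label{thm:main}
On directed graphs with non-negative weights, Algorithm~\ref{alg} is removal-proof and $\alpha$-approximate, where
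\[
\alpha=O(k^2\Lambda^2\log^2n)=k^2\cdot2^{O(\sqrt{\log n\log\log n})}.
\]
The constants are absolute. In particular, $\alpha=n^{o(1)}$ for fixed $k$.
\end{theorem}
\begin{proof}
The range and the distribution of $\xi$ do not depend on the reports. By Lemma~\ref{lem:minmax}, for each $\xi$, removing edges cannot decrease the manipulator's true loss from the selected lottery. Averaging over $\xi$ shows that the mechanism is removal-proof.

If $\lambda(G)=0$, then $\rho(\xi)=0$ for every $\xi$, and the selected lottery has no loss. Otherwise, by Lemma~\ref{lem:count}, we may apply Lemma~\ref{lem:shift} with $\ln M=O(k^2\Lambda^2\log n)$. The second expression for $\alpha$ follows from \eqref{eq:Lambda}.
\end{proof}

The manipulator gains nothing even if he knows $\xi$ in advance. Only the final choice of an entry has to be unknown to him.

\section{The Limits of Deterministic Mechanisms}
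We now show that Theorem~\ref{thm:main} requires randomization.

\begin{theorem}\label{thm:det}
There is a deterministic removal-proof mechanism that is $n$-approximate on weighted graphs. Conversely, let $n\ge k+3$, and let a deterministic mechanism be removal-proof and $\alpha$-approximate.
\begin{enumerate}
\item On weighted graphs, $\alpha\ge\frac35(n-k-2)$.
\item On unweighted graphs, $\alpha=\Omega(\sqrt{n/\log n})$ for fixed $k$.
\end{enumerate}
\end{theorem}

For the upper bound, use the min-max rule with $\Ra=\Pi_k$ and $\xi\equiv1$. It is removal-proof by Lemma~\ref{lem:minmax}, and its output $\Pa$ satisfies $c(\Pa)\le n\max_ac_a(\Pa)\le n\lambda(G)$.

For the lower bounds, we first consider an abstract voting problem. Let $V$ be a set of $\nu\ge2$ voters, and let $t=5\lceil\log_2\nu\rceil$. In a \emph{profile} $p$, each voter $v$ has a vector $p_v\in\{0,\dots,5t\}^3$. An \emph{outcome} is a non-empty set $T\subseteq\{1,2,3\}$, and its cost for $v$ is $\sum_{i\in T}p_v(i)$. We write $i$ for the outcome $\{i\}$, and call the other outcomes \emph{multiple}. A rule $f$ maps profiles to outcomes. It is removal-proof if no voter can reduce his true cost by lowering entries of his vector.

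\begin{lemma}\label{lem:vote}
No removal-proof rule approximates the minimum total cost within a factor smaller than $\frac35(\nu-1)$.
\end{lemma}
\begin{proof}
Let $f$ be a removal-proof rule with a finite factor. A vector is \emph{central} if its entries are in $[3t,5t]$, and a profile is central if all its vectors are. Under a central vector, every single index costs less than every multiple outcome. Removal-proofness therefore gives three facts about a voter whose current vector is central and who lowers it arbitrarily.
\begin{itemize}
\item[(L0)] If the outcome is multiple, it remains multiple.
\item[(L1)] If $i$ is his strictly cheapest index and the outcome is not $i$, it does not become $i$.
\item[(L2)] If $i$ is his strictly most expensive index and the outcome is $i$ or multiple, it remains $i$ or multiple.
\end{itemize}
We apply these facts to groups by lowering one vector at a time. Throughout, $a,b,z$ denote the three indices, and vectors are written in this order.

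\begin{claim}\label{cl:pareto}
At a central profile, the outcome is a single index. If, in addition, each vector has distinct entries and every voter finds $a$ cheaper than $b$, then the outcome is not $b$.
\end{claim}
\begin{proof}
If the outcome is multiple, let all the voters lower entry $a$ to zero. By (L0), the outcome is still multiple. It has positive cost while $a$ has cost zero, which contradicts the finite factor.

For the second statement, suppose that the outcome is $b$. First, the voters whose most expensive index is $b$ lower entry $a$ to zero. By (L2), the outcome is not $a$. For each remaining voter, $a$ is the cheapest index. These voters also lower it to zero, and by (L1) the outcome is still not $a$. This gives the same contradiction.
\end{proof}

For an integer $0\le\tau\le t$, put $H=4t+\tau$ and $L=4t-\tau$. We say that a non-empty group $D$ \emph{excludes} a set of indices \emph{at margin $\tau$} if it has central vectors $(p_v^*)_{v\in D}$, with entries at most $H$, that have the following property. Whenever $D$ reports these vectors and all the other voters report entries in $[0,L]$, the outcome is not a single index from that set.

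\begin{claim}\label{cl:expand}
If $D$ excludes one index at margin $\tau\le t-3$, then it excludes two indices at margin $\tau+3$.
\end{claim}
\begin{proof}
Let $D$ exclude $z$ using $p^*$. Consider the central profile
\[
D:\ (H,\ H+3,\ H+2),\qquad V\setminus D:\ (L-1,\ L,\ L-3).
\]
By Claim~\ref{cl:pareto}, the outcome is $a$ or $z$.

Suppose that it is $z$. Let $D$ lower entry $b$ to $H+1$. The new outcome is not $a$ by (L1), and it is not $b$ by Claim~\ref{cl:pareto}, so it is $z$. Now $z$ is the most expensive index for $D$. Let $D$ lower its vectors to $p^*$. By (L2) and Claim~\ref{cl:pareto}, the outcome is still $z$, a contradiction.

Hence the outcome at the displayed profile is $a$. Let $V\setminus D$ lower entry $b$ to $L-2$. The new outcome is not $z$ by (L1). It is not $b$, since every voter finds $z$ cheaper than $b$. So it is $a$, which is now the most expensive index for $V\setminus D$. By (L2), after these voters move to any vectors with entries at most $L-3$, the outcome is $a$ or multiple. Thus $D$ excludes $\{b,z\}$ at margin $\tau+3$.
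\end{proof}

\begin{claim}\label{cl:contract}
Let $D$ be the disjoint union of non-empty groups $D_1$ and $D_2$. If $D$ excludes two indices at margin $\tau\le t-2$, then $D_1$ or $D_2$ excludes one index at margin $\tau+2$.
\end{claim}
\begin{proof}
Let $D$ exclude $\{b,z\}$ using $p^*$. Consider the central profile
\[
D_1:\ (H,H+1,H+2),\quad D_2:\ (H+1,H+2,H),\quad V\setminus D:\ (L,L-2,L-1).
\]
Suppose that the outcome is $b$. Lower $D_2$ to $p^*$ using (L2), and then $D_1$ to $p^*$ using (L1). The resulting outcome is not $a$. The profile is central, so the outcome is $b$ or $z$, a contradiction.

Suppose that the outcome is $a$. Lower $V\setminus D$ using (L2), and then $D_2$ using (L1), to arbitrary vectors with entries at most $L-2$. The resulting outcome is not $z$, so $D_1$ excludes $z$ at margin $\tau+2$.

Finally, suppose that the outcome is $z$. In the same way, lower $D_1$ using (L2), and then $V\setminus D$ using (L1). The resulting outcome is not $b$, so $D_2$ excludes $b$ at margin $\tau+2$.
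\end{proof}

The group $V$ excludes some index at margin $0$, by reporting $(4t,4t,4t)$. Apply Claims~\ref{cl:expand} and~\ref{cl:contract} alternately, splitting the group as evenly as possible each time. Every round increases the margin by $5$. After at most $\lceil\log_2\nu\rceil$ rounds, a single voter excludes some index $z$ at a margin of at most $t$.

Let him report his excluding vector, and let all the other voters report $(3t,3t,0)$. The outcome $z$ has total cost at most $5t$. The selected outcome contains another index, so it has total cost at least $3t(\nu-1)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:det}]
We embed the voting problem in a graph with four disjoint blocks, $K_0\supseteq V$, $K_1$, $K_2$ and $K_3$, and $k-2$ isolated agents. Each block is a complete directed graph, chosen so that splitting it causes a loss of at least $3t\nu^2$. Given a profile, voter $v$ has edges of total weight $p_v(i)$ to $K_i$, for $i=1,2,3$. There are no other edges.

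In the weighted case, let $K_0=V$ and $\nu=n-k-1$, and give the edges inside $K_0$ weight $3t\nu^2$. The other three blocks are single agents. In the unweighted case, let every block have at least $q=\lfloor(n-k+2)/4\rfloor$ agents, and let $\nu$ be the largest integer with $3t\nu^2\le q$. For large $n$ we have $\nu=\Theta(\sqrt{n/\log n})$, $\nu\le q$ and $5t\le q$. Splitting a block breaks at least $2(q-1)\ge q$ edges. Voter $v$ points to the first $p_v(i)$ agents of $K_i$. In both cases, lowering a vector is a permitted manipulation for $m^-$.

Consider a partition in $\Pi_k$ that splits no block, and let $T$ be the set of indices $i$ for which $K_i$ is separated from $K_0$. The set $T$ is non-empty, since otherwise there would be at most $k-1$ coalitions. Each voter's loss is his cost for $T$, and the other agents lose nothing. Every singleton $T$ is attainable, so $\lambda(G)\le5t\nu$, and $\lambda(G)$ is the minimum total cost of the voting problem.

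Suppose that $\alpha<\frac35(\nu-1)$. Then the mechanism always has loss less than $3t\nu^2$ on these graphs, so it never splits a block. It therefore induces a removal-proof voting rule with factor $\alpha$, contrary to Lemma~\ref{lem:vote}. Substituting the two values of $\nu$ gives the two bounds.
\end{proof}

\section{Manipulation by Adding Edges}
Against $m^+$, randomization does not give a subpolynomial factor. An agent who has one friend in a tightly knit group can claim to be a friend of the entire group, and any good mechanism must then keep him with it.

\begin{theorem}\label{thm:add}
Let $n\ge k+6$. Every addition-proof, $\alpha$-approximate mechanism on unweighted graphs has $\alpha\ge\frac13\lfloor(n-k)/3\rfloor$. On weighted graphs, no addition-proof mechanism has a finite factor. For $k=2$, there is a deterministic $2(n-1)$-approximate mechanism on unweighted graphs that is immune to all misreports by a single agent.
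\end{theorem}
\begin{proof}
Let $q=\lfloor(n-k)/3\rfloor\ge2$. The graph consists of three complete directed graphs $K_0,K_1,K_2$, each with at least $q$ agents, two agents $m_1$ and $m_2$, and $k-2$ isolated agents. Every agent of $K_0$ points to $m_1$ and to $m_2$. The only outgoing edge of $m_i$ leads to an agent $y_i\in K_i$. Here $\lambda(G)\le1$.

A partition that splits $K_0\cup\{m_1,m_2\}$, $K_1$ or $K_2$ has loss at least $q$. Such partitions are thus selected with probability at most $\alpha/q$. Every other partition in $\Pi_k$ separates $m_i$ from $y_i$ for some $i$. Hence one of the two agents, say $m_1$, has expected loss at least $(1-\alpha/q)/2$.

Let $m_1$ add edges to all of $K_1$. The minimum loss is still at most $1$, since $K_2$ can be cut off. A partition that separates $m_1$ from $y_1$ now has reported loss at least $q$, because it splits $K_1$ or breaks all the edges of $m_1$. His true expected loss is therefore at most $\alpha/q$. Addition-proofness gives $(1-\alpha/q)/2\le\alpha/q$, that is, $\alpha\ge q/3$.

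For weighted graphs, keep the weight $1$ on the two true edges $(m_i,y_i)$. Give all the other edges an arbitrarily large weight $W$, and let $m_1$ report weight $W$ to every agent of $K_1$. The same argument gives $\alpha\ge W/3$.

For the upper bound, fix an agent $r$, and let $\Pa_r=\{\{r\},A\setminus\{r\}\}$. The \emph{menu} consists of $\Pa_r$ and all the partitions in $\Pi_2$ that cause no reported loss to any agent other than $r$. Select a member of the menu that minimizes the reported loss of $r$, breaking ties by a fixed order in which $\Pa_r$ is last. Since $\Pa_r$ breaks all the edges of $r$, it is selected only when it is the whole menu.

Agent $r$ cannot change the menu, and he receives his best member of it. Any other truthful agent loses nothing unless $\Pa_r$ is selected, in which case he loses at most $1$. To gain, he would have to obtain another partition, in which his true loss is zero. That partition would already be in the truthful menu, a contradiction. Finally, the output breaks only edges incident to $r$, so its loss is at most $2(n-1)$. If $\lambda(G)=0$, then the menu contains a partition with no loss, and the output has no loss either.
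\end{proof}

\section{Conclusions and Future Work}
We studied what it costs to make manipulation of $k$-coalitional games useless. For fixed $k$, an organizer who can rule out fake friendships, and who is willing to randomize, can remove every incentive to hide real ones at a subpolynomial price. If he gives up either of these two abilities, the price is at least polynomial.

Several questions remain. Algorithm~\ref{alg} searches a range of exponential size, and we do not know whether a subpolynomial factor can be achieved by a removal-proof mechanism in polynomial time. We also have no superconstant lower bound for randomized removal-proof mechanisms, so the best factor may be polylogarithmic or even constant. For deterministic mechanisms on unweighted graphs, a gap remains between $\sqrt{n/\log n}$ and $n$. Finally, Lemma~\ref{lem:minmax} uses the fact that a report changes only the reporting agent's losses. It does not cover undirected graphs under the strong-edges policy of \cite{barr}, where hiding an edge changes the apparent losses of both endpoints.

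\end{document}
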